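\documentclass[11pt]{article}

\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\setenumerate{label=(\alph*), topsep=0.3em, itemsep=0em}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Ao}{\mathbf A}
\newcommand{\nn}{\boldsymbol\Phi}
\newcommand{\reg}{\mathcal R}
\newcommand{\Qreg}{\mathcal Q}
\newcommand{\beg}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
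\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short convergence proof for\\ data-driven Morozov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Data-driven Morozov regularization solves a linear inverse problem by minimizing a learned, non-convex and noise-dependent regularizer under a bound on the data misfit. The main theorem of Haltmeier, Kowar and Tiefenthaler states that the method converges weakly as the noise level tends to zero. We give a short, self-contained proof under the original hypotheses. It rests on one identity, which splits the excess of the regularizer over the optimal value into four asymptotically non-negative terms. This identity replaces the separate semicontinuity, existence and convergence arguments, and it shows in addition that the network residuals converge in norm. We also show that the accompanying strong convergence theorem is false as stated, and we derive corrected versions from the same identity.
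\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Ao\colon\X\to\Y$ be a bounded linear operator between Hilbert spaces. We are concerned with solving $\Ao x=y$ when the only available data $y_\delta$ satisfy
\begin{equation}\label{eq:ip}
  \norm{y_\delta-y}\le\delta\,.
\end{equation}
The equation may have many solutions, and they need not depend continuously on $y$. A regularization method therefore has to single out certain solutions and approximate them as $\delta\to0$.

\subsection{Data-driven Morozov regularization}

Morozov regularization, also called the residual method, minimizes a regularizer over all signals that are compatible with \eqref{eq:ip}; see \cite{IVT,GHS}. Building on the network Tikhonov (NETT) approach \cite{NETT,aNETT}, Haltmeier, Kowar and Tiefenthaler \cite{HKT} proposed the data-driven variant
\begin{equation}\label{eq:morozov}
  \min_{x\in\X}\ \reg_\delta(x)\coloneqq\frac12\norm{\nn_\delta(x)-x}^2+\lambda\Qreg(x)
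  \quad\text{s.t.}\quad \norm{\Ao x-y_\delta}\le\delta\,.
\end{equation}
The network $\nn_\delta\colon\X\to\X$ (written $\nn_{\theta(\delta)}$ in \cite{HKT}) is trained for the noise level $\delta$, the functional $\Qreg$ is coercive, and $\lambda>0$. Their main result \cite[Theorem~2.4]{HKT} concerns networks that approach a limit $\nn$ in a weak sense. It states that solutions of \eqref{eq:morozov} accumulate weakly at solutions of $\Ao x=y$ that minimize the limiting regularizer $\reg$.

The proof in \cite{HKT} has three stages. First, the regularizers are shown to be coercive and weakly lower semicontinuous, and the feasible sets to be weakly closed. Second, the direct method gives solutions of \eqref{eq:morozov} and, by analogy, an $\reg$-minimizing solution. Third, compactness and semicontinuity are argued once more, now with varying networks.

Related results follow the same pattern of existence first and convergence afterwards. The analysis of the residual method in \cite[Section~3]{GHS} keeps the regularizer fixed. The analysis of discretized NETT in \cite[Theorem~2.5]{AH} lets it vary, but assumes uniform convergence on sublevel sets, which can fail here (Section~\ref{sec:ex1}). The general theory of $\Gamma$-convergence \cite{DalMaso}, applied to Tikhonov functionals in \cite{BHS}, asks for recovery sequences at all points, whereas the hypotheses of \cite{HKT} supply them only at minimizers.

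\subsection{Minimizing sequences}

We treat the solutions of \eqref{eq:morozov} as a minimizing sequence for the noise-free problem, in a sense that allows vanishing errors in the constraint and in the network. For any such sequence, expanding one square gives the identity \eqref{eq:key}, from which all limits can be read off. Existence of an $\reg$-minimizing solution is the error-free case, so the limit argument is made only once. We need no preliminary results on the regularizers or the feasible sets. From functional analysis, the proof uses only that bounded sequences have weakly convergent subsequences and that $\Ao$ preserves weak convergence.

The ingredients are classical, and the simplification lies in how they are combined. Asymptotically feasible minimizing sequences go back to Levitin and Polyak \cite{LP}, and minimizing sequences with a perturbed objective underlie Zolezzi's notion of well-posedness \cite{Zolezzi}. Expanding the square is the textbook proof of the Radon--Riesz property of Hilbert spaces. Deducing the convergence of summands from that of their sum is also standard; see the proof of \cite[Theorem~2.6]{aNETT}. From \cite{HKT} we keep the comparison with an exact minimizer and the observation that the network outputs converge weakly.

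\subsection{Outline}

Section~\ref{sec:weak} contains the complete proof of the main theorem. The rest of the paper concerns norm convergence. Section~\ref{sec:strong} gives three sufficient conditions for it, and Section~\ref{sec:examples} shows that the condition in \cite[Theorem~2.6]{HKT} is not sufficient. Section~\ref{sec:summary} sums up.

\section{Theory}\label{sec:theory}

We take $\X$ and $\Y$ to be real; in the complex case, replace inner products by their real parts. Weak convergence is written $\wto$ and norm convergence $\to$. Weak continuity and semicontinuity are only needed along sequences. We put $\nn_0\coloneqq\nn$, so that the formula in \eqref{eq:morozov} defines $\reg_\delta$ for all $\delta\ge0$, and we write $\reg\coloneqq\reg_0$.

Fix $y\in\Y$ such that $\Ao x=y$ has a solution in $\dom(\Qreg)=\{x\mid\Qreg(x)<\infty\}$. Then
\[
  m\coloneqq\inf\{\reg(x)\mid\Ao x=y\}
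\]
is finite. An \emph{$\reg$-minimizing solution} is an element $x$ with $\Ao x=y$ and $\reg(x)=m$.

\subsection{Convergence analysis}\label{sec:weak}

The following hypotheses are those of \cite[Assumption~2.1]{HKT}. They are in force for all of Section~\ref{sec:theory}.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}[label=(A\arabic*), leftmargin=3em]
\item\label{a1} For every $\delta\ge0$, the map $\nn_\delta\colon\X\to\X$ is weakly continuous.
\item\label{a2} For all bounded $B\subseteq\X$ and all $h\in\X$, $\sup_{x\in B}\abs{\inner{\nn_\delta(x)-\nn(x),h}}\to0$ as $\delta\to0$.
\item\label{a3} For every $\reg$-minimizing solution $x$, $\nn_\delta(x)\to\nn(x)$ as $\delta\to0$.
\item\label{a4} The functional $\Qreg\colon\X\to[0,\infty]$ is proper and weakly lower semicontinuous, and $\Qreg(x)\to\infty$ as $\norm{x}\to\infty$.
\end{enumerate}
\end{assumption}

\begin{lemma}[Minimizing sequences]\label{lem}
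Let $\eps_n\ge0$ and $z_n\in\X$ satisfy
\begin{equation}\label{eq:min}
  \eps_n\to0\,,\qquad \Ao z_n\to y\,,\qquad \limsup_{n\to\infty}\reg_{\eps_n}(z_n)\le m\,.
\end{equation}
Then $(z_n)$ is bounded. The limit $z$ of any weakly convergent subsequence is an $\reg$-minimizing solution, and along that subsequence
\begin{equation}\label{eq:limits}
  \reg_{\eps_n}(z_n)\to\reg(z)\,,\qquad
  \Qreg(z_n)\to\Qreg(z)\,,\qquad
  \nn_{\eps_n}(z_n)-z_n\to\nn(z)-z\,.
\end{equation}
\end{lemma}

\begin{proof}
Since $\limsup\lambda\Qreg(z_n)\le m$, the sequence is bounded by \ref{a4}. Consider a subsequence, not relabeled, with $z_n\wto z$. Then $\Ao z=y$, and $\Qreg(z)<\infty$ by \ref{a4}. Put $r_n\coloneqq\nn_{\eps_n}(z_n)-z_n$ and $r\coloneqq\nn(z)-z$. Expanding $\norm{r+(r_n-r)}^2$ gives
\begin{equation}\label{eq:key}
  \reg_{\eps_n}(z_n)-m
  =\bigl(\reg(z)-m\bigr)+\lambda\bigl(\Qreg(z_n)-\Qreg(z)\bigr)
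   +\tfrac12\norm{r_n-r}^2+\inner{r_n-r,r}\,.
\end{equation}
Each of the four terms on the right has non-negative lower limit. For the first this follows from $\Ao z=y$, for the second from \ref{a4}, and the third is a square. The fourth equals
\[
  \inner{\nn_{\eps_n}(z_n)-\nn(z_n),r}+\inner{\nn(z_n)-\nn(z),r}-\inner{z_n-z,r}\,,
\]
which tends to zero by \ref{a2}, \ref{a1} and $z_n\wto z$. By \eqref{eq:min}, the sum of the four terms has upper limit at most zero. Hence each of them tends to zero, which gives $\reg(z)=m$ and \eqref{eq:limits}.
\end{proof}

The next statement is \cite[Theorem~2.4]{HKT}, strengthened by the last two limits in \eqref{eq:main}.

\begin{theorem}[Weak convergence]\label{thm:weak}
Let $\delta_n>0$ with $\delta_n\to0$, let $\norm{y-y_n}\le\delta_n$, and let $x_n\in\argmin\{\reg_{\delta_n}(x)\mid\norm{\Ao x-y_n}\le\delta_n\}$.
\begin{enumerate}
\item\label{ta} The sequence $(x_n)$ has a weakly convergent subsequence.
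\item\label{tb} The limit $x^+$ of any weakly convergent subsequence is an $\reg$-minimizing solution, and along that subsequence
\begin{equation}\label{eq:main}
  \reg_{\delta_n}(x_n)\to\reg(x^+)\,,\quad
  \Qreg(x_n)\to\Qreg(x^+)\,,\quad
  \nn_{\delta_n}(x_n)-x_n\to\nn(x^+)-x^+.
\end{equation}
\item\label{tc} If there is only one $\reg$-minimizing solution $x^+$, then $x_n\wto x^+$ and \eqref{eq:main} hold for the whole sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem}, applied with $\eps_n=0$ to solutions $z_n$ of $\Ao z_n=y$ with $\reg(z_n)\to m$, yields an $\reg$-minimizing solution $x_\star$. It is feasible for every $n$, because $\norm{\Ao x_\star-y_n}\le\delta_n$. By \ref{a3} and the triangle inequality,
\[
  \reg_{\delta_n}(x_n)\le\reg_{\delta_n}(x_\star)\to m
  \qquad\text{and}\qquad
  \norm{\Ao x_n-y}\le2\delta_n\to0\,.
\]
Thus Lemma~\ref{lem} applies to $(\eps_n,z_n)=(\delta_n,x_n)$ and gives \ref{ta} and \ref{tb}. In the situation of \ref{tc}, every subsequence then has a further subsequence along which $x_n\wto x^+$ and \eqref{eq:main} hold. So they hold for the whole sequence.
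\end{proof}

\begin{remark}[Existence of regularized solutions]
Theorem~\ref{thm:weak} takes the minimizers $x_n$ as given, as does \cite[Theorem~2.4]{HKT}. Their existence is another instance of Lemma~\ref{lem}. Suppose that the closed convex set $S\coloneqq\{x\mid\norm{\Ao x-y_\delta}\le\delta\}$ meets $\dom(\Qreg)$, as it does under \eqref{eq:ip}. The functional $\Qreg_S$ that equals $\Qreg$ on $S$ and $\infty$ elsewhere satisfies \ref{a4}. For $\eps_n=0$ the lemma uses only \ref{a1} and \ref{a4}, so we may apply it with $(0,0,\nn_\delta,\Qreg_S)$ in place of $(\Ao,y,\nn,\Qreg)$. This yields a solution of \eqref{eq:morozov}.
\end{remark}

\subsection{Strong convergence}\label{sec:strong}

The criterion for norm convergence in \cite{HKT} uses the following notion from \cite{NETT}.

\begin{definition}[Total nonlinearity]
Suppose that $\reg$ has a G\^ateaux derivative $\reg'(x^+)\in\X$ at $x^+$. For $x\in\X$ and $t>0$ set
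\begin{align*}
  \beg(x)&\coloneqq\abs{\reg(x)-\reg(x^+)-\inner{\reg'(x^+),x-x^+}}\,,\\
  \nu(t)&\coloneqq\inf\{\beg(x)\mid\norm{x-x^+}=t\}\,.
\end{align*}
One calls $\reg$ \emph{totally nonlinear} at $x^+$ if $\nu$ is positive on $(0,\infty)$.
\end{definition}

In \cite[Theorem~2.6]{HKT} it is asserted that $x_n\to x^+$ whenever $x^+$ is the unique $\reg$-minimizing solution and $\reg$ is totally nonlinear at $x^+$. Section~\ref{sec:examples} disproves this. Condition \ref{sc} below makes the argument of \cite{HKT,NETT} valid. Conditions \ref{sa} and \ref{sb} use the additional limits in \eqref{eq:main} and require no differentiability.

\begin{theorem}[Strong convergence]\label{thm:strong}
Let $(x_n)$ be as in Theorem~\ref{thm:weak}, and suppose that $x^+$ is the only $\reg$-minimizing solution. Each of the following conditions implies $x_n\to x^+$.
\begin{enumerate}
\item\label{sa} Whenever $z_n\wto x^+$ and $\Qreg(z_n)\to\Qreg(x^+)$, one has $z_n\to x^+$. This holds in particular for $\Qreg=\norm{\cdot}^2$.
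\item\label{sb} The networks $\nn_{\delta_n}$ have a common Lipschitz constant $L<1$.
\item\label{sc} As $\delta\to0$, $\nn_\delta\to\nn$ in norm, uniformly on bounded sets. Moreover, $\reg$ is G\^ateaux differentiable at $x^+$, and $\inf_{a\le t\le b}\nu(t)>0$ whenever $0<a<b<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:weak}, $x_n\wto x^+$ and \eqref{eq:main} hold, which settles \ref{sa}. Under \ref{sb},
\[
  (1-L)\norm{x_n-x^+}\le\norm[\big]{\bigl(\nn_{\delta_n}(x_n)-x_n\bigr)-\bigl(\nn_{\delta_n}(x^+)-x^+\bigr)}\,,
\]
and both residuals on the right tend to $\nn(x^+)-x^+$, by \eqref{eq:main} and \ref{a3}.

Under \ref{sc}, we have $\nn_{\delta_n}(x_n)-\nn(x_n)\to0$ because $(x_n)$ is bounded. With \eqref{eq:main} this gives $\reg(x_n)\to\reg(x^+)$, and hence $\beg(x_n)\to0$. The numbers $t_n\coloneqq\norm{x_n-x^+}$ are bounded, and $\nu(t_n)\le\beg(x_n)$ when $t_n>0$. So for each $a>0$ only finitely many $t_n$ exceed $a$.
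\end{proof}

\section{Counterexamples}\label{sec:examples}

The assertion of \cite[Theorem~2.6]{HKT} fails for two independent reasons, which correspond to the two strengthened hypotheses in Theorem~\ref{thm:strong}\ref{sc}. In both examples, $\X=\Y=\ell^2$ with unit vectors $e_1,e_2,\dots$, and
\[
  \Ao e_j=e_j/j\,,\qquad y=y_n=0\,,\qquad\lambda=1\,.
\]
Since $\Ao$ is injective, $x^+=0$ is the only solution of $\Ao x=y$.

\subsection{Noise-dependent networks}\label{sec:ex1}

With $k\coloneqq\lceil1/\delta\rceil$, let
\[
  \nn_\delta(x)\coloneqq\Bigl(\frac1k+\Bigl(1-\frac1k\Bigr)\inner{x,e_k}\Bigr)e_k\,,\qquad
  \nn\coloneqq0\,,\qquad
  \Qreg(x)\coloneqq\max\{\norm{x}-1,0\}^2.
\]

\paragraph{Hypotheses:}
The networks are continuous and affine, and $\Qreg$ is convex, continuous and coercive. This gives \ref{a1} and \ref{a4}. The estimates
\[
  \abs{\inner{\nn_\delta(x),h}}\le(1+\norm{x})\abs{\inner{e_k,h}}
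  \qquad\text{and}\qquad
  \norm{\nn_\delta(x)}\le1/k+\abs{\inner{x,e_k}}
\]
give \ref{a2} and \ref{a3}. The limiting regularizer $\reg=\norm{\cdot}^2/2+\Qreg$ satisfies $\reg'(0)=0$ and $\nu(t)\ge t^2/2$, so it is totally nonlinear at $0$.

\paragraph{Regularized solutions:}
Take $\delta_n=1/n$. The only fixed point of $\nn_{\delta_n}$ is $e_n$, and $\Qreg(e_n)=0$. Thus $e_n$ is the only zero of $\reg_{\delta_n}$. It is feasible because $\norm{\Ao e_n}=\delta_n$. Hence $x_n=e_n$ is the unique solution of \eqref{eq:morozov}, and $\norm{x_n-x^+}=1$ for all $n$.

Here $\reg_{\delta_n}(x_n)=0=\reg(x^+)$, whereas $\reg(x_n)=1/2$. The proof of \cite[Theorem~2.6]{HKT} uses $\reg(x_n)\to\reg(x^+)$, which the weak convergence theorem does not provide. Since $\nn_{\delta_n}$ has Lipschitz constant $1-1/n$, the example also shows that a common constant is needed in Theorem~\ref{thm:strong}\ref{sb}.

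\subsection{A fixed network}\label{sec:ex2}

Let $\nn_\delta=\nn=\Id$, so that $\reg_\delta=\reg=\Qreg$. With $u_j\coloneqq(1+1/j)e_j$, define
\[
  \Qreg(u_j)\coloneqq1-1/j\quad(j\ge1)\,,\qquad
  \Qreg(x)\coloneqq1+\norm{x}^2\quad\text{for all other }x\,.
\]

\paragraph{Hypotheses:}
Conditions \ref{a1}--\ref{a3} are trivial, and $\Qreg$ is finite and coercive. For $c<1$, the set $\{\Qreg\le c\}$ is finite. For $c\ge1$, it is the union of a closed ball and the weakly compact set $\{0,u_1,u_2,\dots\}$. All sublevel sets are therefore weakly closed, which gives \ref{a4}. Next, $\reg'(0)=0$, and $\beg(x)=\norm{x}^2$ except that $\beg(u_j)=1/j$. Each sphere about $0$ contains at most one $u_j$, so $\reg$ is totally nonlinear at $0$.

\paragraph{Regularized solutions:}
Take $\delta_n=\norm{\Ao u_n}=(n+1)/n^2$. Then $u_j$ is feasible exactly when $j\ge n$. Hence $x_n=u_n$ is the unique solution of \eqref{eq:morozov}, and $\norm{x_n-x^+}\to1$ although $\beg(x_n)\to0$. The sequential characterization of total nonlinearity that \cite{HKT} quotes from \cite[Proposition~2.9]{NETT} thus needs an additional hypothesis. Its proof appeals to continuity of $\beg$, which Assumption~\ref{ass} does not ensure.

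\section{Summary}\label{sec:summary}

The weak convergence theorem for data-driven Morozov regularization follows, under its original hypotheses, from the single identity \eqref{eq:key}. The same identity yields the existence of minimizers, the convergence of $\Qreg(x_n)$ and the norm convergence of the network residuals. Total nonlinearity of the limiting regularizer does not imply norm convergence of the solutions themselves. When the $\reg$-minimizing solution is unique, norm convergence does hold for $\Qreg=\norm{\cdot}^2$, with no further condition on the networks.

\end{document}
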